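# A Short Proof of Local Stability for a Passivity-Based Controller of a Buck-Boost Converter With a Constant Power Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the passivity-based voltage regulator of He, Ortega, Machado and Li for a buck-boost converter with a constant power load. Their local stability proof expands the Hessian of a transcendental energy function and its determinant. We replace this computation by one differentiation of the matching equation and a single second derivative. The original statement is false as printed: some formulas need correcting, the sublevel set must be localised, and the operating point must be restricted. We prove the corrected statement whenever the normalised equilibrium current and voltage satisfy $2x_{1\star}^2<x_{2\star}^3+x_{2\star}^2$ and the gain exceeds an explicit threshold. The inequality is weaker than the one assumed inside the original proof and is necessary for this controller. The threshold cannot be lowered. Under the same conditions, the adaptive version of the controller is locally exponentially stabilising.

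**Keywords:** Buck-boost converter; constant power load; passivity-based control; matching equation; immersion and invariance

## 1. Introduction

A tightly regulated electronic load draws the same power whatever its supply voltage. Such a constant power load (CPL) has negative incremental resistance and tends to destabilise the converter that feeds it. For the buck-boost converter, He, Ortega, Machado and Li (2017), cited below as [HOML], designed an interconnection and damping assignment passivity-based controller (IDA-PBC), following Ortega, van der Schaft, Maschke and Escobar (2002). Their main result, Proposition 3.2, asserts local asymptotic stability, with an explicit Lyapunov function $H_d$ and an invariant estimate of the domain of attraction.

The difficulty is to show that $H_d$ has a minimum at the operating point. In [HOML] every second derivative of $H_d$ is computed, the Hessian determinant is expanded, and the sign of a polynomial of degree eight is settled by appealing to practical parameter values. Soriano-Rangel, He, Mancilla-David and Ortega (2019) treat the design in physical units, again computing the Hessian entry by entry. He et al. (2018) obtain a simpler control law by partial linearisation, but their result concerns a different closed loop.

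The idea of extracting information on the Hessian from the matching equation is not new. Kotyczka (2013) uses the linearised matching problem to avoid the definiteness check. Related arguments for mechanical systems appear in Chang (2013) and Grillo, Salomone and Zuccalli (2018). The closest result is Theorem 4 of Wu, Liu, Zhang, Hu and Ortega (2026). There, in characteristic coordinates, the matching equation fixes all blocks of the Hessian but one. If the fixed diagonal block is positive definite, a Schur complement shows that some solution has a minimum. We apply the same mechanism to the particular function of [HOML], without changing coordinates and without invoking any of these results.

The contributions are the following.

1. A proof of the main result of [HOML], in corrected form, in which only one second derivative of $H_d$ is computed. It covers every operating point satisfying (4) below and every nonzero gain above an explicit threshold.
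2. A proof that (4) is necessary for this controller and that the threshold cannot be lowered. At certain operating points allowed by the printed statement, no $C^1$ state feedback is stabilising.
3. A direct proof of the adaptive result of [HOML], under the same conditions.

Section 2 recalls the model. Section 3 contains the main result and its complete proof, and Section 4 treats unknown power. Section 5 shows that the hypotheses are sharp, and Section 6 concludes. Appendix A lists and justifies each departure from the printed statement. All references to [HOML] are to the arXiv version.

## 2. System Model and Problem Formulation

### 2.1. Model of the converter

Let $i$ be the inductor current, $v$ the output voltage, $E$ the source voltage, $P$ the load power, $L$ the inductance and $C$ the capacitance. Put
$$
x_1=\frac iE\sqrt{\frac LC},\qquad x_2=\frac vE,\qquad D=\frac P{E^2}\sqrt{\frac LC}>0,
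$$
and measure time in units of $\sqrt{LC}$. With duty ratio $u$, the average model on $\mathbb R^2_{>0}$ is
$$
\dot x=f(x)+g(x)u,\qquad f=\begin{pmatrix}-x_2\\ x_1-D/x_2\end{pmatrix},\qquad g=\begin{pmatrix}x_2+1\\-x_1\end{pmatrix}. \tag{1}
$$
The row vector $g^\perp:=(x_1,\;x_2+1)$ annihilates $g$, and
$$
g^\perp f=-\phi,\qquad \phi(x):=D+\frac D{x_2}-x_1. \tag{2}
$$

### 2.2. Control problem

Fix a desired voltage $x_{2\star}>0$. An equilibrium $x_\star$ must satisfy $\phi(x_\star)=0$, that is,
$$
x_{1\star}=D+\frac D{x_{2\star}}. \tag{3}
$$
The state is measured. The task is to make $x_\star$ asymptotically stable and to find an invariant subset of $\mathbb R^2_{>0}$ in its domain of attraction. Our condition on the operating point is
$$
\mu:=x_{2\star}-\frac{2Dx_{1\star}}{x_{2\star}^2}>0. \tag{4}
$$
By (3), it is equivalent to $2x_{1\star}^2<x_{2\star}^3+x_{2\star}^2$. The proof in [HOML] assumes, just before its equation (A11), the stronger inequality $2x_{1\star}^2<x_{2\star}^3-x_{2\star}^2$.

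Besides Lyapunov's direct method, we use two textbook facts about $C^1$ vector fields (Khalil, 2002, Chapter 4).

- *Invariance principle.* If a $C^1$ function has negative derivative along the field on a compact, forward invariant set, except at one equilibrium, then every trajectory in the set converges to that equilibrium.
- *Linearisation.* An equilibrium is locally exponentially stable if the Jacobian there is Hurwitz. It is unstable if the Jacobian has an eigenvalue with positive real part.

## 3. Stability of the Passivity-Based Controller

We first prove the standard IDA-PBC principle (Ortega et al., 2002) in the local form needed here. Given a function $H_d$ and $c>0$, let $\Omega_x$ be the connected component containing $x_\star$ of
$$
\{x\in\mathbb R^2_{>0}\mid H_d(x)-H_d(x_\star)\le c\}.
$$

**Proposition 3.1.** Let the matrix $F_d$ and the function $H_d$ be smooth on $\mathbb R^2_{>0}$. Suppose that $F_d+F_d^\top<0$ and that the matching equation
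$$
g^\perp F_d\nabla H_d=g^\perp f \tag{5}
$$
holds. Then the control
$$
u=\bar u:=\frac{g^\top(F_d\nabla H_d-f)}{g^\top g} \tag{6}
$$
turns (1) into $\dot x=F_d\nabla H_d$, along which $H_d$ does not increase.

If also $\nabla H_d(x_\star)=0$ and $\nabla^2H_d(x_\star)>0$, then $x_\star$ is asymptotically stable, with strict local Lyapunov function $H_d$. For all small $c>0$, the set $\Omega_x$ is then compact, forward invariant and contained in the domain of attraction.

**Proof.** By (5), $F_d\nabla H_d-f$ is a multiple of $g$, and (6) is the multiplier. Hence $\dot x=F_d\nabla H_d$, and $\dot H_d=\nabla H_d^\top F_d\nabla H_d$ is negative wherever $\nabla H_d\ne0$.

Take a closed disc $B\subset\mathbb R^2_{>0}$, centred at $x_\star$, on which $\nabla^2H_d>0$. By strict convexity, $x_\star$ is the only critical point and the only minimiser of $H_d$ in $B$. So $H_d$ is a strict Lyapunov function there.

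Let $0<c<\min_{\partial B}H_d-H_d(x_\star)$. The connected set $\Omega_x$ misses $\partial B$, so it is a compact subset of $B$. Trajectories cannot leave it, because they are continuous and $H_d$ does not increase. They converge to $x_\star$ by the invariance principle. ∎

We now describe the design of [HOML]. Its matrix is
$$
F_d=\begin{pmatrix}-\dfrac{x_2}{x_1}&-\dfrac{2x_2}{x_2+1}\\[3mm] \dfrac{2x_2}{x_2+1}&-\dfrac{2x_1}{(x_2+1)^2}\end{pmatrix}, \tag{7}
$$
whose symmetric part is diagonal and negative definite. Write
$$
z:=x_1^2+\frac{x_2^2}2,\qquad s:=\frac{\sqrt2\,x_1}{x_2},\qquad T:=\operatorname{arsinh}s=\operatorname{artanh}\frac{x_1}{\sqrt z}. \tag{8}
$$
The two expressions for $T$ agree because $1+s^2=2z/x_2^2$. The energy function is
$$
H_d=-\frac{x_2}2-\frac D{\sqrt2}\arctan s-\frac{DT}{2\sqrt z}+\frac{k_1}2(z+k_2)^2, \tag{9}
$$
where $k_1\neq0$ is the tuning gain and
$$
k_2:=\frac{\rho(x_\star)}{k_1}-z(x_\star),\qquad \rho(x):=\frac D4\left(\frac{1+x_2}{x_1z}-\frac T{z^{3/2}}\right). \tag{10}
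$$
The gain bounds are
$$
k_1':=\frac D8\left[\frac{3T}{z^{5/2}}-\frac{3+2x_2}{x_1z^2}-\frac{1+x_2}{x_1^3z}\right]_{x=x_\star},\qquad k_1'':=k_1'+\frac1{4\mu x_{1\star}^2}. \tag{11}
$$

**Proposition 3.2 (main result).** Let $D>0$ be known, and let $x_\star\in\mathbb R^2_{>0}$ satisfy (3) and (4). Apply to (1) the control $u=\bar u(x,D,k_1)$ defined by (6)–(10), with a nonzero gain
$$
k_1>\max\{k_1',k_1''\}=k_1''.
$$
Then the following hold.

**P1:** The point $x_\star$ is an asymptotically stable equilibrium, and (9) is a strict local Lyapunov function.

**P2:** For all sufficiently small $c>0$, every trajectory starting in $\Omega_x\subset\mathbb R^2_{>0}$ stays in $\Omega_x$ for all $t\ge0$ and converges to $x_\star$.

**Proof.** We verify the three remaining hypotheses of Proposition 3.1. Let $e_1,e_2$ be the standard basis, and put $n:=(x_2,-x_1)^\top$ and $w:=(-x_2,2x_1)^\top$.

*Matching.* From $\nabla s=\sqrt2\,n/x_2^2$ and $1+s^2=2z/x_2^2$ we get $\nabla\arctan s=n/(\sqrt2\,z)$ and $\nabla T=n/(x_2\sqrt z)$. Therefore
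$$
\nabla H_d=-\frac12e_2-\frac{D(1+x_2)}{2x_2z}\,n+\left(\frac{DT}{4z^{3/2}}+k_1(z+k_2)\right)\nabla z. \tag{12}
$$
Since $w^\top\nabla z=0$ and $w^\top n=-2z$, this gives
$$
w^\top\nabla H_d=\phi. \tag{13}
$$
This is (5), because $g^\perp F_d=-w^\top$ and $g^\perp f=-\phi$.

*Gradient.* The first component of (12) is
$$
\nabla_{x_1}H_d=2x_1\big[k_1(z+k_2)-\rho\big], \tag{14}
$$
and the bracket vanishes at $x_\star$ by (10). Since $\phi(x_\star)=0$, equation (13) forces $\nabla_{x_2}H_d(x_\star)=0$ as well.

*Hessian.* Let $Q:=\nabla^2H_d(x_\star)$ and $w_\star:=w(x_\star)$. Using $\nabla_{x_1}z=2x_1$ and $\nabla_{x_1}T=z^{-1/2}$, we find
$$
\nabla_{x_1}\rho=\frac D4\left(\frac{3x_1T}{z^{5/2}}-\frac{3+2x_2}{z^2}-\frac{1+x_2}{x_1^2z}\right),
$$
which equals $2x_{1\star}k_1'$ at $x_\star$. So (14) gives $Q_{11}=4x_{1\star}^2(k_1-k_1')$.

Now differentiate (13) at $x_\star$. The derivative of $w$ multiplies $\nabla H_d(x_\star)=0$ and drops out, leaving
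$$
Qw_\star=\nabla\phi(x_\star)=\left(-1,\;-D/x_{2\star}^2\right)^\top. \tag{15}
$$
In the basis $(e_1,w_\star)$, the quadratic form $Q$ therefore has the matrix
$$
\begin{pmatrix}e_1^\top Qe_1&e_1^\top Qw_\star\\ w_\star^\top Qe_1&w_\star^\top Qw_\star\end{pmatrix}
=\begin{pmatrix}4x_{1\star}^2(k_1-k_1')&-1\\-1&\mu\end{pmatrix}. \tag{16}
$$
This matrix is positive definite exactly when $\mu>0$ and $k_1>k_1''$. Proposition 3.1 now gives P1 and P2. ∎

**Remark 1.** The first row of (1) gives $\bar u(x_\star)=x_{2\star}/(1+x_{2\star})\in(0,1)$. Shrinking the disc $B$, we see that for small $c$ the duty ratio lies in $(0,1)$ throughout $\Omega_x$.

## 4. Adaptive Control With an Estimated Load Power

For unknown $D$, [HOML] uses an immersion and invariance estimator (Astolfi, Karagiannis and Ortega, 2008), which can be written as
$$
\hat D=D_I-\frac\gamma2x_2^2,\qquad \dot D_I=\gamma\big[x_1x_2(1-u)-\hat D\big],\qquad \gamma>0. \tag{17}
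$$
The control is $u=\bar u(x,\hat D,k_1)$, where $\hat D$ replaces $D$ everywhere, including in (3) and (10).

**Proposition 4.1.** Let $x_\star$ and $k_1$ satisfy the hypotheses of Proposition 3.2 for the true value of $D$. Then $(x,\hat D)=(x_\star,D)$ is a locally exponentially stable equilibrium of the adaptive closed loop. Along every solution, for as long as it exists, the error $\tilde D:=\hat D-D$ satisfies $\tilde D(t)=e^{-\gamma t}\tilde D(0)$.

**Proof.** By (1), $x_2\dot x_2=x_1x_2(1-u)-D$. Hence (17) gives $\dot{\tilde D}=-\gamma\tilde D$ for any input, as observed in [HOML].

In the coordinates $(x,\tilde D)$, the closed loop is smooth near $(x_\star,0)$. Its Jacobian there is block triangular, with diagonal blocks $A:=F_d(x_\star)Q$ and $-\gamma$. The matrix $A$ is Hurwitz, since $Q>0$ and
$$
QA+A^\top Q=Q\big(F_d(x_\star)+F_d^\top(x_\star)\big)Q<0.
$$
The claim follows by linearisation. ∎

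## 5. Sharpness of the Conditions

This section is not needed for the proofs above. It shows that their hypotheses cannot be relaxed, except possibly at the single gain $k_1=k_1''$, about which [HOML] makes no claim.

### 5.1. Necessary conditions

**Proposition 5.1.** Let $x_\star\in\mathbb R^2_{>0}$ satisfy (3).

(a) If the control (6)–(10) makes $x_\star$ asymptotically stable, then $\mu>0$ and $k_1\ge k_1''$.

(b) If $x_{2\star}^3=D^2$, then no $C^1$ state feedback makes $x_\star$ a stable equilibrium of (1).

**Proof.** (a) The derivation of (12)–(16) used neither (4) nor the gain bound. Trajectories starting near $x_\star$ converge to it while $H_d$ does not increase, so $x_\star$ is a local minimiser of $H_d$. Thus (16) is positive semidefinite. Its off-diagonal entry is $-1$, which forces $\mu>0$ and $4x_{1\star}^2(k_1-k_1')\mu\ge1$.

(b) Suppose $x_\star$ is a closed-loop equilibrium, with Jacobian $J$. By (2), $g^\perp(f+gu)=-\phi$ for every feedback. Differentiating at $x_\star$, where $f+gu=0$, gives
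$$
g^\perp(x_\star)J=\left(1,\;D/x_{2\star}^2\right).
$$
By (3), $g^\perp(x_\star)=x_{1\star}\,(1,\;x_{2\star}/D)$. When $x_{2\star}^3=D^2$, this is a left eigenvector of $J$ with eigenvalue $1/x_{1\star}>0$, so $x_\star$ is unstable. ∎

### 5.2. A numerical example

The simulations of [HOML] use $D=0.59384$ and $x_\star=(0.7423,4)$. Formulas (4) and (11) give
$$
\mu\approx3.945,\qquad k_1'\approx-0.1209,\qquad k_1''\approx-0.0059.
$$
Every positive gain is therefore admissible, including the value $k_1=0.01$ used there.

## 6. Conclusions

The stability of the controller of [HOML] reduces to the positivity of the $2\times2$ matrix (16). Three of its four entries come from the rational function $\phi$ through the matching equation. The matrix yields the condition (4) on the operating point and the gain threshold (11), and it shows that both are sharp. As in [HOML], the stability conclusions are local.

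## References

Astolfi, A., Karagiannis, D., & Ortega, R. (2008). *Nonlinear and Adaptive Control with Applications*. Springer.

Chang, D. E. (2013). On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems. arXiv:1301.4285.

Grillo, S. D., Salomone, L. M., & Zuccalli, M. (2018). Explicit solutions of the kinetic and potential matching conditions of the energy shaping method. arXiv:1810.00620.

[HOML] He, W., Ortega, R., Machado, J. E., & Li, S. (2017). An adaptive passivity-based controller of a buck-boost converter with a constant power load. arXiv:1712.07792.

He, W., Soriano-Rangel, C. A., Ortega, R., Astolfi, A., Mancilla-David, F., & Li, S. (2018). Energy shaping control for buck-boost converters with unknown constant power load. *Control Engineering Practice*, 74, 33–43.

Khalil, H. K. (2002). *Nonlinear Systems* (3rd ed.). Prentice Hall.

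Kotyczka, P. (2013). Local linear dynamics assignment in IDA-PBC. *Automatica*, 49(4), 1037–1044.

Ortega, R., van der Schaft, A., Maschke, B., & Escobar, G. (2002). Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems. *Automatica*, 38(4), 585–596.

Soriano-Rangel, C. A., He, W., Mancilla-David, F., & Ortega, R. (2019). Voltage regulation in buck-boost converters feeding an unknown constant power load: an adaptive passivity-based control. arXiv:1909.04438.

Wu, C., Liu, W., Zhang, M., Hu, J., & Ortega, R. (2026). On IDA-PBC with maximum energy shapeability. arXiv:2601.01385.

## Appendix A. Comparison With the Printed Statement

Proposition 3.2 differs from the printed Proposition 3.2 of [HOML] in four respects.

**(i) The operating point.** The printed statement allows every $x_{2\star}>0$, although its proof does not. At $D=1$, $x_\star=(2,1)$, the printed controller is smooth and the printed gain bounds are finite. Proposition 5.1(b) therefore refutes the unrestricted statement. By Proposition 5.1(a), condition (4) excludes only operating points at which the controller fails for every gain.

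**(ii) The energy function and the control.** Where we have $T=\operatorname{artanh}q$, with $q:=x_1/\sqrt z\in(0,1)$, [HOML] prints $\arctan q$. The printed function thus equals (9) plus $D(\operatorname{artanh}q-\arctan q)/(2\sqrt z)$. By (13), its derivative along $w$ at $x_\star$ is
$$
\left.-\frac{Dx_2}{2z}\left(\frac1{1-q^2}-\frac1{1+q^2}\right)\right|_{x=x_\star}<0.
$$
So it has no minimum at $x_\star$ for any $k_1,k_2$. With $\operatorname{artanh}$ restored, equations (18), (19) and (A3) of [HOML] are exactly our (10), (9) and (12).

The control of [HOML] is derived by substituting that gradient in (6). In the expanded form, their equation (16), a misplaced parenthesis also multiplies the term $D(1+x_2)/(2x_1^2+x_2^2)$ by $k_1x_1$, contrary to their (A3). We use the defining formula (6).

**(iii) The gain bounds.** In [HOML], $k_1'$ and $k_1''$ are introduced as the gains above which $Q_{11}$ and $\det Q$, respectively, are positive. The constants (11) are these gains: when $\mu>0$, equation (16) gives
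$$
Q_{11}=4x_{1\star}^2(k_1-k_1'),\qquad \det Q=\mu\,(k_1-k_1'').
$$
The printed expansions contain errors. Formula (A8) of [HOML] becomes our $k_1'$ after correction (ii), once the factor $6\sqrt2Dx_{1\star}$ is changed to $6\sqrt2Dx_{1\star}^3$. In the example of Section 5.2, their formula (A11) for $k_1''$ evaluates to about $-0.033$, and their text reports $-0.0583$. Both values admit $k_1=-0.02$, which is not stabilising by Proposition 5.1(a).

**(iv) The sublevel set.** The printed P2 uses the whole set $\{x\in\mathbb R^2_{>0}\mid H_d(x)\le c\}$ with $c>0$. However, $H_d\to-\infty$ as $x$ approaches any point of the positive $x_1$-axis. Every such set therefore contains points with $H_d(x)<H_d(x_\star)$, from which convergence to $x_\star$ is impossible. This is why $\Omega_x$ is a connected component.

The level must also be measured from $H_d(x_\star)$. On the arc $z=z(x_\star)$, the sum of the first three terms of (9) is bounded above by a negative constant independent of $k_1$, and the last term equals $\rho(x_\star)^2/(2k_1)$. For large $k_1$ the whole arc thus lies in $\{H_d<0\}$, and it joins $x_\star$ to points of lower energy near the axis.
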